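\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Gradient Descent-Ascent in Continuous-Time Risk-Averse Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the convergence theorem of Velho, Auriol and Bonalli for gradient descent-ascent in stochastic control under a coherent risk measure. We work under the smoothness, strong concavity and lower-boundedness hypotheses used in their proof. By adding two one-step inequalities and taking a supremum, we show that the increments of the iterates and the error on the inner maximizer are square-summable. Neither Danskin's theorem nor any regularity of the maximizer is needed. For their control affine problems, a difference quotient then shows that weak cluster points are critical up to the order of the regularization parameter, with no linearization of the state equation. We require the descent step to be small relative to the ascent step. Two examples show that the original statement is false without such a condition, and also if its smoothness constant refers to the cost alone.
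\end{abstract}

\begin{keyword}
Gradient descent-ascent \sep Risk-averse control \sep Lyapunov functions \sep Weak continuity
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Risk-averse control seeks control laws that keep rare but expensive outcomes in check. When risk is quantified by a coherent risk measure, duality turns the problem into a game between a control $u$ and a probability density $\zeta$. Velho, Auriol and Bonalli \cite{VAB} make this game strongly concave in $\zeta$ through a parameter $\gamma>0$, and solve it by gradient descent-ascent. Their convergence theorem has three parts. For general dynamics, the increments of the iterates vanish and the dual iterate approaches the inner maximizer \cite[Proposition 5.1]{VAB}. For control affine dynamics, weak cluster points satisfy the optimality condition up to $O(\gamma)$ \cite[Proposition 5.5]{VAB}. Weak limits of such points as $\gamma\to0$ satisfy it exactly \cite[Corollary 5.6]{VAB}.

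The usual route to results of the first kind has three stages \cite{LJJ,Chen,BB,CT}. One proves that the inner maximizer is Lipschitz in $u$, deduces from Danskin's theorem that the max function is smooth, and estimates how well the dual iterate tracks the moving maximizer. The proof in \cite{VAB} follows this route, with an infinite-dimensional Danskin theorem and the computations of \cite{Chen}. Tapia-Riera, Castera and Papadakis \cite{TCP} recently shortened the analysis for the alternating scheme, and they keep all three stages. Potentials that involve the inner optimality gap, as in \cite{LNPZ}, also start from a descent estimate for the max function. The analysis of the alternating scheme in \cite{Xu} avoids the maximizer, by comparing the optimality conditions of consecutive ascent steps.

For the other two parts, \cite{VAB} expresses the gradient of the cost through the fundamental matrix of the linearized state equation. Weak-to-strong continuity is then needed for the state, for this matrix and for its inverse, and the three are combined through eighth moments. For ordinary differential equations with random parameters, Scagliotti and Surowiec \cite{SS} likewise establish the weak-to-strong continuity of the derivative of the control-to-state map.

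Our contribution is a proof that needs none of the three stages and no linearized equation. Let $F$ be the payoff of the game, $\mu$ its modulus of concavity and $(u_n,\zeta_n)$ the iterates. Our Lyapunov sequence is
\[
S_n=\sup_{z}\Big\{F(u_n,z)+\frac{\mu}{4}\|z-\zeta_n\|^2\Big\}.
\]
We estimate one iteration at a \emph{fixed} density $z$ and take the supremum last, so there is no moving point to track. For control affine dynamics, we only prove that the \emph{values} of the state cost are weakly continuous. Directional derivatives inherit this property, as uniform limits of difference quotients.

We have not found the sequence $S_n$ in the literature. The other ingredients are known. The two one-step inequalities are textbook estimates \cite{Beck}. Taking an envelope as a potential recalls the use of the Moreau envelope in \cite{DD}, although ours acts on the dual variable and rewards distance instead of penalizing it. The passage from weakly continuous functionals to their derivatives goes back to Citlanadze \cite{Cit}, see also \cite{Vai}. Our estimate on the state is a lighter form of the first step of \cite[Appendix A.3]{VAB}.

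Read literally, \cite[Proposition 5.1]{VAB} is false, and we prove it with two corrections. First, its constant $L$ must be a smoothness constant of $F$, which is how its proof uses it. Second, its rule on the step sizes lets the ascent step $\beta$ be arbitrarily small for a fixed descent step, and this must be excluded. With $\kappa=L/\mu$, our condition contains the original rule for all $\beta\ge 1/(5\kappa L)$, whereas the Lyapunov inequality of \cite{VAB} can fail as soon as $\beta\le1/(4\kappa L)$. Smaller values of $\beta$ are covered with a smaller descent step. We also make explicit a lower bound on the max function, which is automatic for small $\gamma$.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the control problem. Section \ref{sec:algo} gives the algorithm and compares our hypotheses with those of \cite{VAB}. Section \ref{sec:conv} contains the proof, apart from one estimate on the state which is proved in the appendix. The examples of Section \ref{sec:examples} justify the two corrections and play no role in the proof.

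\section{Notations and Preliminary Results}\label{sec:prelim}

We fix a horizon $T>0$ and a Wiener process $W$ with augmented filtration $(\mathcal F_t)$. We write $L^p$ for the space of real $\mathcal F_T$-measurable random variables with finite $L^p$ norm. Euclidean norms are denoted by $|\cdot|$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\rightharpoonup$ denote the norm, the scalar product and weak convergence in the Hilbert space at hand, which is $L^2$ for random variables.

A risk measure $\rho:L^1\to\R$ is \emph{coherent} if it is convex, monotone, translation equivariant and positively homogeneous.

\begin{theorem}[{\cite[Chapter 6]{SDR}}]
Let $\rho:L^1\to\R$ be coherent. Then $\cA\triangleq\partial\rho(0)$ is a nonempty, convex, bounded and weakly-$*$ compact subset of $L^\infty$. Its elements are nonnegative with mean one, and $\rho(Z)=\max_{\zeta\in\cA}\E[\zeta Z]$ for all $Z\in L^1$.
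\end{theorem}

Set $M\triangleq\sup_{\zeta\in\cA}\|\zeta\|_{L^\infty}$. Since $L^2$ is dense in $L^1$, the weak-$*$ topology and the weak topology of $L^2$ agree on $\cA$. Hence $\cA$ is weakly compact in $L^2$, and for $\zeta_k\in\cA$,
\begin{equation}\label{eq:pairing}
\zeta_k\rightharpoonup\zeta\ \text{ and }\ Z_k\to Z\text{ in }L^1
\quad\Longrightarrow\quad \E[\zeta_kZ_k]\to\E[\zeta Z].
\end{equation}

We use two elementary inequalities. A function $\varphi$ with $L$-Lipschitz gradient on a Hilbert space satisfies
\begin{equation}\label{eq:taylor}
\varphi(u+h)\le\varphi(u)+\langle\nabla\varphi(u),h\rangle+\frac L2\|h\|^2 .
\end{equation}
If $\cP$ is the projection of $L^2$ onto $\cA$ and $\zeta^+=\cP(\zeta+p)$, then $\langle\zeta+p-\zeta^+,z-\zeta^+\rangle\le0$ for every $z\in\cA$, that is,
\begin{equation}\label{eq:proj}
2\langle p,z-\zeta^+\rangle\le\|z-\zeta\|^2-\|z-\zeta^+\|^2-\|\zeta^+-\zeta\|^2 .
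\end{equation}

\section{Problem Formulation}\label{sec:problem}

We recall the framework of \cite{VAB}. A control is a pair $u=(v,\lambda)$ in the Hilbert space $\cU=L^2([0,T],\R^m)\times\R^q$. It acts on the state $X_u(t)\in\R^N$ through the input $u(t)=v(t)+K_\lambda(X_u(t))$, where the feedback satisfies
\begin{equation}\label{eq:feedback}
\begin{split}
|K_\lambda(x)-K_\lambda(y)|&\le C(1+|\lambda|)\,|x-y|,\\
|K_\lambda(x)-K_{\lambda'}(x)|&\le C(1+|x|)\,|\lambda-\lambda'|.
\end{split}
\end{equation}
The initial state $X_u(0)=x_0$ is deterministic.

\subsection{Setting A: general non-linear dynamics}

The state and the cost are
\begin{align*}
dX_u(t)&=b(t,X_u(t),u(t))\,dt+\sigma(t,X_u(t))\,dW_t,\\
J(u)&=\int_0^Tf(t,X_u(t),u(t))\,dt+g(X_u(T)).
\end{align*}
All data are continuous and have Lipschitz derivatives in the state and the input. The derivatives of $b$ and $\sigma$ are bounded, and $f,g\ge0$.

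\subsection{Setting B: control affine dynamics}

The state and the cost are
\begin{align*}
dX_u(t)&=\big[b_0(t,X_u(t))+B(t,X_u(t))\,u(t)\big]dt+\sigma(t,X_u(t))\,dW_t,\\
J(u)&=C_0\|u\|^2+G(u),\qquad G(u)\triangleq\int_0^Tf(t,X_u(t))\,dt+g(X_u(T)),
\end{align*}
with $C_0\ge0$. Of the conditions placed on these data in \cite{VAB}, we retain only the following. The maps $b_0$, $B$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. The matrix $B$ is bounded. The functions $f$ and $g$ are continuous, with $0\le f,g\le C(1+|x|^2)$.

\subsection{Optimization problem and optimality condition}

Given a coherent risk measure $\rho:L^1\to\R$, the problem is
\[
\min_{u\in\cU}\rho(J(u))=\min_{u\in\cU}\max_{\zeta\in\cA}\E[\zeta J(u)].
\]
The convergence theorem of \cite{VAB} assumes that $J$ has a Lipschitz gradient, and we assume this throughout.

\begin{assumption}\label{ass:J}
The map $J:\cU\to L^2$ is Fr\'echet differentiable, with differential $h\mapsto J'(u;h)\triangleq\langle\nabla J(u),h\rangle_{\cU}$, and $\nabla J:\cU\to L^2(\Omega,\cU)$ is $\ell$-Lipschitz for some $\ell$.
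\end{assumption}

Integrating along a segment gives, for all $u,h\in\cU$ and $s>0$,
\begin{equation}\label{eq:quotient}
\E\left|\frac{J(u+sh)-J(u)}{s}-J'(u;h)\right|\le\frac{\ell s}{2}\|h\|^2 .
\end{equation}
We call $u^*$ \emph{critical} if there is $\zeta^*\in\cA$ such that
\begin{equation}\label{eq:critical}
\langle\E[\zeta^*\nabla J(u^*)],h\rangle=0\quad\text{for all }h\in\cU .
\end{equation}
This is the necessary condition of \cite[Proposition 3.2]{VAB}. Here it serves only as a definition.

\subsection{The modified problem}

For $\gamma>0$, the modified problem is to minimize $\Phi_\gamma$, where
\[
F(u,\zeta)\triangleq\E[(\zeta-\gamma\zeta^2)J(u)],\qquad
\Phi_\gamma(u)\triangleq\sup_{\zeta\in\cA}F(u,\zeta).
\]
The partial gradients of $F$ are
\[
\nabla_uF(u,\zeta)=\E[(\zeta-\gamma\zeta^2)\nabla J(u)],\qquad
\nabla_\zeta F(u,\zeta)=(1-2\gamma\zeta)J(u).
\]
Since $F$ is quadratic in its second variable, for $z,\zeta\in\cA$ we have
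\begin{equation}\label{eq:quadratic}
F(u,z)=F(u,\zeta)+\langle\nabla_\zeta F(u,\zeta),z-\zeta\rangle-\gamma\,\E[J(u)(z-\zeta)^2].
\end{equation}

\section{Ascent-Descent Algorithm}\label{sec:algo}

\subsection{Update rule}

Starting from $(u_0,\zeta_0)\in\cU\times\cA$, with step sizes $\eta,\beta>0$, the algorithm of \cite{VAB} is
\begin{equation}\label{eq:algo}
\begin{split}
u_{n+1}&=u_n-\eta\nabla_uF(u_n,\zeta_n),\\
\zeta_{n+1}&=\cP\big(\zeta_n+\beta\nabla_\zeta F(u_n,\zeta_n)\big).
\end{split}
\end{equation}

\subsection{Constants and step sizes}\label{sec:constants}

\begin{assumption}\label{ass:F}
There are constants $0<\mu\le L$ such that, for all $u,u'\in\cU$, $z,\zeta\in\cA$ and $n\ge0$,
\begin{gather}
\|\nabla_uF(u,z)-\nabla_uF(u',z)\|\le L\|u-u'\|,\tag{H1}\label{H1}\\
\|\nabla_uF(u_n,z)-\nabla_uF(u_n,\zeta)\|\le L\|z-\zeta\|,\tag{H2}\label{H2}\\
\mu\|z-\zeta\|^2\le2\gamma\,\E[J(u_n)(z-\zeta)^2]\le L\|z-\zeta\|^2.\tag{H3}\label{H3}
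\end{gather}
Moreover, $\inf_n\Phi_\gamma(u_n)>-\infty$.
\end{assumption}

The proof in \cite{VAB} uses each of these conditions. The bounds \eqref{H1} and \eqref{H2} appear in the display that follows \cite[Lemma 5.2]{VAB}. By \eqref{eq:quadratic}, the lower bound in \eqref{H3} is the $\mu$-strong concavity assumed there. The upper bound follows from the $L$-smoothness of $F$. That property and the lower bound on $\Phi_\gamma$ belong to \cite[Assumption 1]{Chen}, on which the argument imported by \cite{VAB} rests. The lower bound on $\Phi_\gamma$ is automatic when $\gamma M\le1$, since then $F\ge0$.

We impose \eqref{H2} and \eqref{H3} only at the iterates. This matters in Setting B: if $C_0>0$ and $\cA$ is not a singleton, the upper bound in \eqref{H3} cannot hold on all of $\cU$.

With $\kappa\triangleq L/\mu\ge1$, our condition on the step sizes is
\begin{equation}\label{eq:steps}
\beta\le\frac1L,\qquad \delta\triangleq\frac1\eta-\frac L2-\frac{2\kappa^2}{\beta}>0 .
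\end{equation}
The rule stated in \cite{VAB}, which comes from \cite{Chen}, is
\begin{equation}\label{eq:oldsteps}
\beta<\frac1L,\qquad\eta<\frac1{\kappa^3(L+3)^2}.
\end{equation}
It implies \eqref{eq:steps} whenever $\beta\ge1/(5\kappa L)$, because then
\[
\frac L2+\frac{2\kappa^2}\beta\le\frac L2+10\kappa^3L<12\kappa^3L\le\kappa^3(L+3)^2 .
\]
Section \ref{sec:examples} shows that \eqref{eq:oldsteps} alone is not sufficient.

\section{Convergence Results}\label{sec:conv}

We first treat the iterates, and then their weak cluster points.

\subsection{Convergence of the gradient in Setting A}

The form of the dynamics plays no role in this subsection, so its results hold in both settings. By \eqref{H3}, the continuous function $F(u_n,\cdot)$ is strongly concave on the closed, bounded, convex set $\cA$. We denote its unique maximizer by $\zeta_{u_n}$.

\begin{proposition}\label{prop:A}
Under Assumptions \ref{ass:J} and \ref{ass:F} and condition \eqref{eq:steps}, the iterates \eqref{eq:algo} satisfy
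\[
\sum_{n\ge0}\Big(\|u_{n+1}-u_n\|^2+\|\zeta_{n+1}-\zeta_n\|^2+\|\zeta_n-\zeta_{u_n}\|^2\Big)<\infty .
\]
In particular, each of the three norms tends to zero.
\end{proposition}

\begin{proof}
Set $\theta=\beta\mu/2\in(0,1/2]$, $d_n=u_{n+1}-u_n$, and
\[
V_n(z)=F(u_n,z)+\frac\mu4\|z-\zeta_n\|^2,\qquad S_n=\sup_{z\in\cA}V_n(z).
\]
Each $S_n$ is finite because $\cA$ is bounded in $L^\infty$. Fix $z\in\cA$.

\emph{Descent step.} We use \eqref{eq:taylor} with \eqref{H1}, then \eqref{H2} with $\nabla_uF(u_n,\zeta_n)=-d_n/\eta$, and then Young's inequality $Lrs\le\frac{\theta\mu}4r^2+\frac{2\kappa^2}\beta s^2$:
\begin{align}
F(u_{n+1},z)-F(u_n,z)
&\le\langle\nabla_uF(u_n,z),d_n\rangle+\frac L2\|d_n\|^2\notag\\
&\le L\|z-\zeta_n\|\,\|d_n\|-\Big(\frac1\eta-\frac L2\Big)\|d_n\|^2\notag\\
&\le\theta\,\frac\mu4\|z-\zeta_n\|^2-\delta\|d_n\|^2 .\label{eq:descent}
\end{align}

\emph{Ascent step.} Let $p_n=\nabla_\zeta F(u_n,\zeta_n)$. We expand $F(u_n,\cdot)$ around $\zeta_n$ by \eqref{eq:quadratic} and use \eqref{H3}. We then apply \eqref{eq:proj} with $p=\beta p_n$, and $\beta L\le1$:
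\begin{align}
2\beta\big[F(u_n,z)&-F(u_n,\zeta_{n+1})\big]\notag\\
&\le2\beta\langle p_n,z-\zeta_{n+1}\rangle-\beta\mu\|z-\zeta_n\|^2+\beta L\|\zeta_{n+1}-\zeta_n\|^2\notag\\
&\le(1-2\theta)\|z-\zeta_n\|^2-\|z-\zeta_{n+1}\|^2 .\label{eq:ascent}
\end{align}

\emph{Supremum.} Adding $\mu/4$ times \eqref{eq:ascent} to \eqref{eq:descent} gives
\[
V_{n+1}(z)\le(1-\theta)V_n(z)+\theta F(u_n,\zeta_{n+1})-\delta\|d_n\|^2 .
\]
Take the supremum over $z$. With $\Delta_n=S_n-F(u_n,\zeta_{n+1})$, we obtain
\begin{equation}\label{eq:lyapunov}
S_{n+1}\le S_n-\theta\Delta_n-\delta\|d_n\|^2 .
\end{equation}
The choices $z=\zeta_{n+1}$ and $z=\zeta_{u_n}$ in $S_n\ge V_n(z)$ yield
\begin{equation}\label{eq:gap}
\Delta_n\ge\frac\mu4\|\zeta_{n+1}-\zeta_n\|^2,\qquad
\Delta_n\ge S_n-\Phi_\gamma(u_n)\ge\frac\mu4\|\zeta_{u_n}-\zeta_n\|^2 .
\end{equation}
Thus $S_n$ is nonincreasing and bounded below by $\inf_n\Phi_\gamma(u_n)$. Summing \eqref{eq:lyapunov} shows that $\sum_n\Delta_n$ and $\sum_n\|d_n\|^2$ are finite, and \eqref{eq:gap} concludes.
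\end{proof}

The conclusions of \cite[Corollary 5.3]{VAB} follow from the same inequalities.

\begin{corollary}\label{cor:A}
Under the hypotheses of Proposition \ref{prop:A}:
\begin{enumerate}
\item $\Phi_\gamma(u_n)$ has a finite limit, and $\nabla_uF(u_n,\zeta_{u_n})\to0$.
\item If $\Phi_\gamma$ is coercive, then $(u_n)$ is bounded. This is the case when $\gamma M<1$ and $\rho\circ J$ is coercive.
\end{enumerate}
\end{corollary}

\begin{proof}
The sequence $S_n$ converges, and $0\le S_n-\Phi_\gamma(u_n)\le\Delta_n\to0$. By \eqref{H2}, $\|\nabla_uF(u_n,\zeta_{u_n})\|\le\|d_n\|/\eta+L\|\zeta_{u_n}-\zeta_n\|\to0$. Finally, $\Phi_\gamma(u_n)\le S_0$, and $\Phi_\gamma\ge(1-\gamma M)\,\rho\circ J$ when $\gamma M<1$, because $J\ge0$.
\end{proof}

\subsection{Convergence of the gradient in Setting B}

In Setting B we have $\rho(J(u))\ge C_0\|u\|^2$, so the iterates have weak cluster points when $C_0>0$ and $\gamma M<1$. To identify cluster points, we need one fact about the state equation. It involves no derivative, and it is proved in \ref{app:proof}.

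\begin{lemma}\label{lem:values}
In Setting B, if $u_k\rightharpoonup u$ in $\cU$, then $G(u_k)\to G(u)$ in $L^1$.
\end{lemma}

This property passes to directional derivatives.

\begin{lemma}\label{lem:derivatives}
In Setting B and under Assumption \ref{ass:J}, if $u_k\rightharpoonup u$ in $\cU$, then $J'(u_k;h)\to J'(u;h)$ in $L^1$ for every $h\in\cU$.
\end{lemma}

\begin{proof}
For $s>0$, the term $C_0\|u_k\|^2$ cancels in the difference quotient:
\[
\frac{J(u_k+sh)-J(u_k)}s=C_0\big(2\langle u_k,h\rangle+s\|h\|^2\big)+\frac{G(u_k+sh)-G(u_k)}s .
\]
By Lemma \ref{lem:values}, this converges in $L^1$ to the same quotient at $u$. Applying \eqref{eq:quotient} at $u_k$ and at $u$, we get
\[
\limsup_{k\to\infty}\E|J'(u_k;h)-J'(u;h)|\le\ell s\|h\|^2 .
\]
Now let $s\to0$.
\end{proof}

\begin{proposition}\label{prop:B}
In Setting B and under the hypotheses of Proposition \ref{prop:A}, let $(\overline u,\overline\zeta)$ be the weak limit of a subsequence of $(u_n,\zeta_n)$. Then, for every $h\in\cU$,
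\begin{equation}\label{eq:gammacritical}
\big|\langle\E[\overline\zeta\,\nabla J(\overline u)],h\rangle\big|
\le\gamma M^2\,\E|J'(\overline u;h)|
\le\gamma M^2\big(\E\|\nabla J(0)\|_{\cU}+\ell\|\overline u\|\big)\|h\| .
\end{equation}
\end{proposition}

\begin{proof}
The first line of \eqref{eq:algo} and the bound $\zeta_n^2\le M^2$ give
\[
\big|\E[\zeta_nJ'(u_n;h)]\big|\le\frac1\eta\|u_{n+1}-u_n\|\,\|h\|+\gamma M^2\,\E|J'(u_n;h)| .
\]
Pass to the limit along the subsequence, using Proposition \ref{prop:A}, Lemma \ref{lem:derivatives} and \eqref{eq:pairing}. This proves the first inequality. The second follows from Assumption \ref{ass:J}.
\end{proof}

This is the estimate $\|h\|\,O(\gamma)$ of \cite[Proposition 5.5]{VAB}, with an explicit constant. As in the proof given there, $\overline u$ and $\overline\zeta$ are limits along a common subsequence. Since $\cA$ is weakly compact, every weak cluster point $\overline u$ of $(u_n)$ has such a companion $\overline\zeta\in\cA$.

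\begin{corollary}\label{cor:B}
In Setting B, let $\gamma_k\to0$. For each $k$, let $\overline u_k$ be a weak cluster point of the controls in a run of \eqref{eq:algo} with parameter $\gamma_k$ that satisfies the hypotheses of Proposition \ref{prop:A}, where $L$, $\mu$, $\eta$ and $\beta$ may depend on $k$. Then the weak limit of any weakly convergent subsequence of $(\overline u_k)$ is critical in the sense of \eqref{eq:critical}.
\end{corollary}

\begin{proof}
Let $u^*$ be such a limit, and let $\overline\zeta_k$ be a companion of $\overline u_k$. Along a further subsequence, $(\overline u_k,\overline\zeta_k)\rightharpoonup(u^*,\zeta^*)$ with $\zeta^*\in\cA$. For every $h\in\cU$, \eqref{eq:gammacritical} gives
\[
\big|\E[\overline\zeta_kJ'(\overline u_k;h)]\big|\le\gamma_kM^2\,\E|J'(\overline u_k;h)| .
\]
By Lemma \ref{lem:derivatives} and \eqref{eq:pairing}, the left side tends to $|\E[\zeta^*J'(u^*;h)]|$ and the right side tends to zero.
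\end{proof}

\section{Analytical Examples}\label{sec:examples}

We now justify the two corrections announced in the introduction. Both examples belong to Setting A, and both use $\gamma=1/4$.

\subsection{A constant cost}

Let $J\equiv c>0$, and let $\rho$ be the Conditional Value at Risk at level $1/2$, so that $\cA=\{\zeta:0\le\zeta\le2,\ \E[\zeta]=1\}$. Take $\zeta_0\ne1$. Then $u_n=u_0$ and $\zeta_{u_n}=1$ for all $n$. Since all elements of $\cA$ have the same mean, adding a constant to the argument of $\cP$ does not change its value. Hence, for $\beta c\le4$,
\[
\zeta_{n+1}-1=(1-\beta c/2)(\zeta_n-1).
\]

Suppose first that $L$ is only required to be a Lipschitz constant of $\nabla J$, as in the wording of \cite[Proposition 5.1]{VAB}. Every $L>0$ qualifies. Given $\beta<1/L$, take $c=4/\beta$, for which $\mu=L$ is a valid modulus of concavity. Then $\zeta_n$ alternates between $\zeta_0$ and $2-\zeta_0$, whatever $\eta$ is. So the upper bound in \eqref{H3} cannot be omitted.

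Next, let $0<\mu\le L$ be arbitrary, let $\beta\le1/L$, and take $c=2\mu$. Now $F$ is $L$-smooth and Assumption \ref{ass:F} holds. The Lyapunov inequality in the proof of \cite[Proposition 5.1]{VAB} reduces to
\[
(1-\beta\mu)^2\le1-\frac1{2\kappa^2},
\]
which forces $\beta>1/(4\kappa L)$. So that argument cannot cover any pair of steps in \eqref{eq:oldsteps} that \eqref{eq:steps} leaves out.

\subsection{An ascent step that is too small}

It is known that descent-ascent can be unstable when the ascent is too slow \cite{LFDJ}. We check that this happens in the present framework. Take $T=1$, $K_\lambda\equiv0$ and the dynamics $dX^1=v\,dt$, $dX^2=dW$, started at the origin. Write $x=\int_0^1v\,dt$ and $\xi=\operatorname{sign}(W_1)$. The risk measure $\rho(Z)=\E[Z]+|\E[\xi Z]|$ is coherent, with $\cA=\{1+y\xi:|y|\le1\}$.

Let $\psi(w)=2\tanh(rw)$, with $r>0$ chosen so that $\E|\psi(W_1)|=1$. Let $\chi$ be smooth and compactly supported, with $\chi(x)=x$ on $[-3,3]$. We use the cost
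\[
J=a(\chi(x))+12\,\chi(x)\,\psi(W_1),\qquad a(x)=72-\frac{x^2}2+\frac{x^4}4 .
\]
The function $a(x)-24|x|$ is smallest at $|x|=3$, where it equals $63/4$. Thus $J>15$, and we may take $f\equiv1$ and a positive terminal cost. Moreover, $J$ and its first two derivatives are uniformly bounded. Therefore $F$ is uniformly strongly concave in $\zeta$, and there is a common global Lipschitz constant $L$ for $\nabla J$ and for the full gradient of $F$ on $\cU\times\cA$. Assumptions \ref{ass:J} and \ref{ass:F} hold for every run.

On the rectangle $\mathcal R=[-3,3]\times[-1,1]$, the payoff $F$ equals
\[
\varphi(x,y)=\tfrac14(3-y^2)\,a(x)+6xy,
\]
and \eqref{eq:algo} becomes $x^+=x-\eta\,\partial_x\varphi$, $y^+=\cP_{[-1,1]}(y+\beta\,\partial_y\varphi)$.

\begin{proposition}\label{prop:example}
In this example, let $0<\eta<1/L$ and $0<\beta<\eta/48$. If the initial pair $(x,y)$ lies in $\mathcal R\setminus\{0\}$, then $\|u_{n+1}-u_n\|+\|\zeta_{n+1}-\zeta_n\|$ does not tend to zero.
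\end{proposition}

\begin{proof}
The map $x\mapsto x-\eta\,\partial_x\varphi(x,y)$ is increasing and $\pm\partial_x\varphi(\pm3,y)\ge6$, so $\mathcal R$ is invariant. At a fixed point in $\mathcal R$, we have $y=12x/a(x)$ and
\[
0=\partial_x\varphi=x\Big[\tfrac14(3-y^2)(x^2-1)+\frac{72}{a(x)}\Big].
\]
The bracket is positive for $|x|\ge1$. It is at least $1/4$ for $|x|\le1$, where $a\le72$. So the origin is the only fixed point. If the increments tended to zero, every cluster point of the orbit would be fixed, and the orbit would converge to the origin.

The Jacobian at the origin is $I+\Lambda$, where
\[
\Lambda=\begin{pmatrix}3\eta/4&-6\eta\\6\beta&-36\beta\end{pmatrix},\qquad
\det\Lambda=9\eta\beta>0,\qquad\operatorname{tr}\Lambda>0 .
\]
Both eigenvalues of $I+\Lambda$ thus have modulus larger than one. The origin is repelling, so an orbit can converge to it only by reaching it. But if $w\in\mathcal R$ is mapped to the origin, then $|w|\le\eta|\nabla\varphi(w)|\le\eta L|w|$, and so $w=0$.
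\end{proof}

Every $\eta$ allowed by \eqref{eq:oldsteps} is smaller than $1/L$, and \eqref{eq:oldsteps} then allows every $\beta<\eta/48$. Some coupling of the two steps is therefore necessary.

\section{Conclusion and future directions}

We have proved the convergence theorem of \cite{VAB} under the hypotheses used in its original proof and the step size condition \eqref{eq:steps}. Taking the supremum over the dual variable after the one-step estimates removes the sensitivity analysis of the inner problem. Passing to the weak limit before differentiating removes the linearized state equation.

Two restrictions are inherited from \cite{VAB}. The gradient of the cost is globally Lipschitz, and the upper bound in \eqref{H3} is demanding for unbounded costs. It would be interesting to know whether an ascent step scaled by the realized cost can remove the second one.

\appendix

\section{Technical proofs}\label{app:proof}

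\begin{proof}[Proof of Lemma \ref{lem:values}]
Write $u_k=(v_k,\lambda_k)$, $u=(v,\lambda)$, $X_k=X_{u_k}$ and $X=X_u$. The sequence $(v_k)$ is bounded and converges weakly to $v$, and $\lambda_k\to\lambda$. Constants below do not depend on $k$. By \eqref{eq:feedback} and the boundedness of $B$, the closed-loop drift $c_k(t,x)=b_0(t,x)+B(t,x)(v_k(t)+K_{\lambda_k}(x))$ satisfies
\begin{align}
|c_k(t,x)|&\le C(1+|v_k(t)|+|x|),\label{eq:growth}\\
|c_k(t,x)-c_k(t,y)|&\le C(1+|v_k(t)|+|y|)\,|x-y|,\label{eq:loclip}
\end{align}
and likewise for $u$. The coefficients are locally Lipschitz and of linear growth, with constants integrable in time, so each state equation has a unique strong solution \cite[Theorem 3.1.1]{PR}.

We first recall the usual moment bound. Stop $X_k$ when it leaves a ball, and let $m(t)$ be the fourth moment of the supremum of its norm on $[0,t]$. By \eqref{eq:growth} and the H\"older and Burkholder-Davis-Gundy inequalities, $m(t)\le C+C\int_0^tm(s)\,ds$, with $C$ independent of the ball. The lemmas of Gr\"onwall and Fatou give
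\begin{equation}\label{eq:moment}
\sup_k\E\Big[\sup_{t\le T}|X_k(t)|^4\Big]<\infty,
\end{equation}
and the same bound holds for $X$.

Now decompose
\begin{align*}
X_k(t)-X(t)=r_k(t)&+\int_0^t\big[c_k(s,X_k(s))-c_k(s,X(s))\big]ds\\
&+\int_0^t\big[\sigma(s,X_k(s))-\sigma(s,X(s))\big]dW_s,
\end{align*}
where
\[
r_k(t)=\int_0^tB(s,X(s))\big[v_k(s)-v(s)+K_{\lambda_k}(X(s))-K_\lambda(X(s))\big]ds .
\]
Fix $R>|x_0|$ and let $\tau=T\wedge\inf\{t:|X(t)|\ge R\}$, which does not depend on $k$. For each $t$ and each sample path, $r_k(t\wedge\tau)\to0$, because $v_k\rightharpoonup v$ and $\lambda_k\to\lambda$. These variables are also bounded by a deterministic constant. Hence $\varepsilon_k(t)=\E|r_k(t\wedge\tau)|^2$ is uniformly bounded and tends to zero for every $t$.

Let $e_k(t)=\E|X_k(t\wedge\tau)-X(t\wedge\tau)|^2$, which is bounded by \eqref{eq:moment}. We apply \eqref{eq:loclip} with $|y|\le R$ and the Cauchy-Schwarz inequality to the drift, and It\^o's isometry to the stochastic integral. This gives $e_k(t)\le3\varepsilon_k(t)+C_R\int_0^te_k(s)\,ds$. By Gr\"onwall's lemma,
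\[
e_k(t)\le3\varepsilon_k(t)+3C_R\exp(C_RT)\int_0^T\varepsilon_k(s)\,ds\longrightarrow0 .
\]
Since $\mathbb P(\tau<T)\to0$ as $R\to\infty$, it follows that $X_k(t)\to X(t)$ in probability for every $t$.

By continuity, $f(t,X_k(t))\to f(t,X(t))$ and $g(X_k(T))\to g(X(T))$ in probability. By \eqref{eq:moment} and quadratic growth, these variables are bounded in $L^2$, uniformly in $k$ and $t$. They therefore converge in $L^1$, and dominated convergence in $t$ yields $\E|G(u_k)-G(u)|\to0$.
\end{proof}

\end{document}
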